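\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{\LARGE\bf Solving input-constrained MPC exactly, up to a shift of the
input limits, in nearly cubic data-independent time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solver for real-time Model Predictive Control (MPC) needs a bound on its
operation count that holds for all problem data. The known low-order bounds of
this kind certify only a normalized duality gap, which can leave a large error
in the control input. This note gives a deterministic algorithm for the
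box-constrained quadratic programs of input-constrained MPC. For $n$ variables,
every positive definite Hessian and every linear term, it uses
$\tilde O(n^3\log(1/\delta))$ arithmetic operations, which is the cost of one
Cholesky factorization up to logarithmic factors. It returns the \emph{exact}
optimizer whenever no unsaturated input lies within relative distance $\delta$
of its limit. In every other case it returns the exact optimizer for limits
tightened by at most $\delta$. The model and the cost function are never
perturbed, and the count involves no condition number, bit length or multiplier
size. For time-varying plants of fixed dimension and horizon $T$, the count
falls to $\tilde O(T^2\log(1/\delta))$.
\end{abstract}

\section{Introduction}
A model predictive controller obtains its input from a quadratic program (QP),
and the answer is due before the next sample arrives. To guarantee this in
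advance, one bounds the number of floating-point operations (flops) of the
solver and divides by the speed of the processor. When the model is identified
or linearized online, the QP is unknown at design time, so the bound must not
depend on its data.

Linear equations set the standard. Cholesky factorization solves $Hz=-h$ in
about $n^3/3$ flops for every positive definite $H$. Wu and Braatz
\cite{wu2025direct} proposed the same standard for input-constrained MPC, under
the name of a \emph{direct} optimization algorithm. Their interior-point method
(IPM) takes $O(\sqrt n\log(n/\epsilon))$ Newton steps on every box-constrained
QP (Box-QP). The accuracy that it certifies, however, depends on the data: the
cost error is at most $\frac12\epsilon\sqrt{n+1}\,\|h\|_\infty$, where $h$ is
the linear term. For an unstable plant, $\|h\|_\infty$ can grow exponentially
with the horizon. Moreover, no fixed $\epsilon$ makes the error of the input
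small for all data (Section~\ref{sec_examples}).

This note asks whether the count and the accuracy can \emph{both} be made
independent of the data, at the price of a factorization. Up to logarithmic
factors the answer is yes, provided that the tolerance is placed on the input
limits instead of on the cost.

\subsection{Related work}
Certificates for first-order methods \cite{richter2012,patrinos2014} depend on
the spectrum of a Hessian. Active-set methods return exact solutions, but their
certificates \cite{cimini2017,arnstrom2022} are computed offline for one fixed
parametric QP. The method of \cite{wu2025direct} has been given a
predictor--corrector variant \cite{wu2025pc}, and rank-one updates reduce its
cost to $O(n^3\log(n/\epsilon))$ \cite{wu2025cubic}. These variants also stop at
a normalized duality gap.

An IPM can be run until its iterate rounds to the exact solution. For convex QP
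this takes $O(n^3)$ operations times the bit length of the input
\cite{monteiro1989}. Finite termination arguments replace the bit length by the
logarithms of the smallest positive slack \emph{and} the smallest positive
multiplier \cite{ye1992}. The variable-fixing method of Tardos
\cite{tardos1986} and the layered steps of Vavasis and Ye \cite{vavasis1996}
remove the dependence on the vectors of a linear program (LP), but not on its
matrix. Extensions to QP depend on the encoding of the Hessian
\cite{granot1990} or need a separable cost \cite{cui2026}. The closest
precedents are the LP algorithms of Ye \cite{ye2005} and Chubanov
\cite{chubanov2015}, whose counts depend only on the dimension and on the range
of the positive entries of basic solutions. They eliminate variables in up to
$n$ successive rounds. In 2026, OpenAI gave a strongly polynomial algorithm for
general LP. A refinement \cite{lp2026} needs $O(nm^2+m^{50})$ operations for $m$
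constraints, which is far from the cost of a factorization.

Several tools used here are borrowed. Unequal barrier weights come from
target-following methods \cite{jansen1996}, and shifting bounds is a device of
simplex codes \cite{gill1989}. The barrier value is used to measure the length
of a central path in \cite{nesterov2008}. The long steps resemble the
trust-region steps of \cite{lan2009}, for which strongly polynomial
implementations are known (see \cite[Sec.~1]{dadush2026}). Lazy updating of the
Newton matrix goes back to \cite{karmarkar1984}, and its analysis over dyadic
time intervals can be found in \cite{lee2021}. The linear algebra combines bulge
chasing \cite{schwarz1968,gragg1984} with the logarithmic method of
\cite{bentley1980}. A different normal form is maintained under rank-one updates
in \cite{frandsen2011}.

\subsection{Contribution}
To our knowledge, the following are the first nearly cubic bounds for exact
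Box-QP solutions that depend on neither the Hessian nor the multipliers.
\begin{itemize}
\item[1)] \emph{Exactness for shifted limits.} For all data,
Algorithm~\ref{alg_hold} returns the exact optimizer for limits tightened by at
most $\delta$, in $O(n\log(n/\delta))$ Newton steps (Theorem~\ref{thm_hold}).
\item[2)] \emph{Exactness for the given limits.} If no unsaturated input is
within $\delta$ of its limit, Algorithm~\ref{alg_pin} returns the optimizer of
the original problem within the same bound (Theorem~\ref{thm_pin}). For every
model, state and cost, this covers all but a small fraction of the possible
limits (Corollary~\ref{cor_random}).
\item[3)] \emph{Nearly cubic cost.} The two algorithms together need
$\tilde O(n^3\log(1/\delta))$ flops (Theorem~\ref{thm_main}). A run may pass
through $n$ unrelated scales of the cost, yet it costs about as much as one
approximate solve at a single scale.
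\item[4)] \emph{Nearly quadratic cost in the horizon}, for time-varying plants
of fixed dimension (Theorem~\ref{thm_riccati}).
\end{itemize}
The method is not strongly polynomial: without the margin in 2), its output can
differ from the optimizer for the given limits. As in \cite{wu2025direct},
arithmetic is taken to be exact. Unlike there, the counts are upper bounds, and
their constants are large.

\subsection{Notation}
Products, quotients, roots and logarithms of vectors are componentwise, and $e$
is the vector of ones. The Euclidean norm is $\|\cdot\|$, and
$\|x\|_H^2=x^\top Hx$. We write $G_+=\max\{G,0\}$ and $\chi(r)=r-1-\log r\ge0$.
A flop is one addition, subtraction, multiplication, division, square root or
comparison. The symbol $\tilde O$ hides powers of $\log n$ and of
$\log\log(1/\delta)$. Superscripts $a,b,k$ number the iterates, iterate $k$
being the state after $k$ complete iterations. When two iterates $a\le b$ are
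compared, $r=s^b/s^a$ is the ratio of their slacks.

\section{Input-constrained MPC}
Eliminating the states from an input-constrained MPC problem leaves a strictly
convex QP in the stacked inputs $y\in\mathbb{R}^n$, with finite limits
$l\le y\le u$ and $l<u$. The substitution $y=\frac12(u+l)+\frac12\diag(u-l)z$
turns it into
\begin{equation}\label{eq_qp}
z^*=\argmin_{-e\le z\le e} f(z),\qquad f(z)=\tfrac12z^\top Hz+h^\top z .
\end{equation}
Here $H$ is symmetric positive definite, and nothing else is assumed about $H$
or $h$. Let $f^*=f(z^*)$, and fix $\delta\in(0,\frac12]$.

\begin{definition}
A point is \emph{$\delta$-exact} if it minimizes $f$ over some box
$\hat l\le z\le\hat u$ with $\hat u_j,-\hat l_j\in[1-\delta,1]$ for all $j$.
Problem \eqref{eq_qp} is \emph{$\delta$-separated} if no $j$ satisfies
$1-\delta<|z^*_j|<1$.
\end{definition}

\begin{remark}
A $\delta$-exact point is feasible. It is the optimal input sequence for the
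same model, state and cost, with slightly weaker actuators. In particular, its
cost is at most the optimal cost under $\|z\|_\infty\le1-\delta$. Separation
concerns only the primal solution, so the multipliers may be zero or differ by
arbitrary factors.
\end{remark}

\section{Feasible full-Newton IPM with held weights}
Let $\Omega=[I,-I]\in\mathbb{R}^{n\times2n}$. With slacks $s$ and multipliers
$v$, the Karush--Kuhn--Tucker (KKT) conditions of \eqref{eq_qp} are
\begin{subequations}
\begin{gather}
Hz+h+\Omega v=0,\qquad s=e-\Omega^\top z,\label{eq_lin}\\
v\ge0,\qquad s\ge0,\qquad vs=0.
\end{gather}
\end{subequations}
Write $p=vs$. If $(z,v,s)$ satisfies \eqref{eq_lin}, then every $z'$, with
slacks $s'$, satisfies
\begin{equation}\label{eq_taylor}
f(z')-f(z)=v^\top(s'-s)+\tfrac12\|z'-z\|_H^2 .
\end{equation}
If $(z',v',s')$ satisfies \eqref{eq_lin} as well, then
\begin{equation}\label{eq_mono}
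(v'-v)^\top(s'-s)=\|z'-z\|_H^2\ge0 .
\end{equation}

A standard IPM drives all products $p_i$ to zero along a common parameter $\mu$.
Here a constraint is \emph{held} once its slack falls to a threshold $\rho$, and
its product then stops decreasing. The other constraints are \emph{free}. When
$\mu$ reaches zero, the free multipliers vanish, so moving each held limit onto
the iterate produces an exact KKT point. The constants are
\[
\beta=0.004,\quad c=0.02,\quad \rho=\frac{\delta}{5n},\quad
L=\log\frac2\rho=\log\frac{10n}{\delta}.
\]

\subsection{Strictly feasible initial point}
Let $\cF$ and $\cH$ be the sets of free and held constraints. Each constraint
has a weight $w_i$, a target $t_i$ for its product, and a stored slack
$\tilde s_i$. Every iteration starts with \eqref{eq_lin}, $s>0$, $\mu>0$ and
\begin{subequations}\label{eq_inv}
\begin{gather}
\|(p-t)/\sqrt w\|\le\beta\sqrt\mu,\label{eq_inv_a}\\
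w_i=t_i=\mu\quad(i\in\cF),\label{eq_inv_b}\\
w_i\ge\mu,\quad|t_i-w_i|\le2\beta w_i\quad(i\in\cH),\label{eq_inv_c}\\
\|s/\tilde s-e\|_\infty\le0.01.\label{eq_inv_d}
\end{gather}
\end{subequations}

\begin{remark}\label{rem_init}
If $h=0$, then $z^*=0$. Otherwise take $\cH=\emptyset$, $\mu=\|h\|/\beta$ and
\[
z=0,\quad s=\tilde s=e,\qu\ w=t=\mu e,\quad v=\mu e-\tfrac12\Omega^\top h .
\]
Up to scaling, this is the starting point of \cite{wu2025direct}. It satisfies
\eqref{eq_lin} and \eqref{eq_inv}, because $\Omega e=0$ and
$\Omega\Omega^\top=2I$.
\end{remark}

\subsection{Algorithm description}
For $\nu\in[0,\mu]$, obtain $w(\nu)$ and $t(\nu)$ from $w$ and $t$ by replacing
the free entries with $\nu$. The Newton step for the new parameter $\nu$ is
$z^+=z+\Delta z$, $s^+=s+\Delta s$ with $\Delta s=-\Omega^\top\Delta z$, and
\begin{equation}\label{eq_vplus}
v^+=\frac{t(\nu)}{s}-\frac{w(\nu)\Delta s}{\tilde s^2}.
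\end{equation}
The new point satisfies \eqref{eq_lin} when $\Delta z=\Delta z(\nu)$ solves
\begin{equation}\label{eq_newton}
(A+\nu D)\Delta z=\Omega\,\frac{p-t(\nu)}{s},
\end{equation}
where, with $\Omega_i$ the $i$th column of $\Omega$,
\[
A=H+\sum_{i\in\cH}\frac{w_i}{\tilde s_i^2}\Omega_i\Omega_i^\top,\qquad
D=\sum_{i\in\cF}\frac{1}{\tilde s_i^2}\Omega_i\Omega_i^\top .
\]
Steps are measured in the norm $\|x\|_*^2=x^\top(A+\mu D)x/\mu$. Put
$M(\nu)=\|\Delta z(\nu)-\Delta z(\mu)\|_*$. The step rule is
\begin{equation}\label{eq_rule}
\begin{cases}
\nu=0&\text{if }M(0)\le2c,\\
0<\nu<\mu\text{ and }c\le M(\nu)\le2c&\text{otherwise.}
\end{cases}
\end{equation}
Such a $\nu$ exists by continuity, and Lemma~\ref{lem_search} shows how to find
it. The ratio $\tau=\nu/\mu$ can be arbitrarily small.

\begin{algorithm}
\caption{Exact solution for shifted limits}\label{alg_hold}
Initialize by Remark~\ref{rem_init}. \textbf{Repeat:}
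\begin{enumerate}
\item choose $\nu$ by \eqref{eq_rule}, and set $\tau\leftarrow\nu/\mu$ and
$(z,v,s)\leftarrow(z^+,v^+,s^+)$;
\item set $t_i\leftarrow\tau t_i+(1-\tau)v_is_i$ for $i\in\cH$, then
$w_i,t_i\leftarrow\nu$ for $i\in\cF$, and $\mu\leftarrow\nu$;
\item \textbf{if} $\mu=0$, \textbf{return} $z$;
\item move every $i\in\cF$ with $s_i\le\rho$ to $\cH$;
\item \emph{refresh}: set $\tilde s_i\leftarrow s_i$ wherever
$|s_i/\tilde s_i-1|>0.01$.
\end{enumerate}
\end{algorithm}

Step 2 absorbs part of the linearization error of the held constraints into
their targets. This keeps the point centered after an arbitrarily large drop of
$\mu$.

\subsection{Convergence and worst-case analysis}
For a step $\Delta z(\nu)$, let $d=\Delta s/\tilde s$, $q=\Delta s/s$ and
$\lambda=\|\Delta z\|_*$. Then
\begin{equation}\label{eq_lambda}
\mu\lambda^2=\|\Delta z\|_H^2+\|\sqrt w\,d\|^2 ,
\end{equation}
so $\|d\|\le\lambda$. By \eqref{eq_inv_a} and \eqref{eq_inv_d},
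\begin{equation}\label{eq_err}
|(p-t)^\top q|\le\beta\mu\lambda/0.99\le0.0041\mu\lambda .
\end{equation}

\begin{lemma}\label{lem_length}
Under \eqref{eq_inv}, every $\nu\in[0,\mu]$ satisfies
\begin{equation}\label{eq_key}
(1-\tau)\sum_{i\in\cF}(d_i^2-q_i)\ge\lambda^2-0.0041\lambda .
\end{equation}
In particular $\|\Delta z(\mu)\|_*\le0.0041$. A step chosen by \eqref{eq_rule}
has $\lambda\le0.0441$ and $\|q\|\le0.045$, and it has $\lambda\ge0.0159$ if
$\nu>0$.
\end{lemma}
\begin{proof}
Multiplying \eqref{eq_newton} by $\Delta z^\top$ gives
\[
\mu\lambda^2-(\mu-\nu)\sum_{i\in\cF}d_i^2
=-(p-t)^\top q-(\mu-\nu)\sum_{i\in\cF}q_i .
\]
With \eqref{eq_err}, this is \eqref{eq_key}. The case $\tau=1$ bounds
$\|\Delta z(\mu)\|_*$, and the triangle inequality gives the rest.
\end{proof}

The next lemma shows that the full step is always admissible.

\begin{lemma}\label{lem_inv}
Every iteration keeps $s>0$, and it preserves \eqref{eq_inv} if $\nu>0$. Every
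iterate, including the last, satisfies
\begin{equation}\label{eq_pw}
|p_i-w_i|\le3\beta w_i\quad\text{for all }i.
\end{equation}
For iterates $a\le b$ with $\mu^a>0$,
\begin{gather}
\big\|(p^b-w^b-p^a+w^a)/\sqrt{w^a}\big\|\le3\beta\sqrt{\mu^a},\label{eq_two}\\
\big\|\sqrt{w^a/\mu^a}\,\log r\big\|\le b-a.\label{eq_logr}
\end{gather}
\end{lemma}
\begin{proof}
We use induction on the iterations. Positivity follows from $\|q\|\le0.045$. Let
$\omega=s/\tilde s$ and
\[
E=w\Big[\Big(\frac{t}{w\omega}-\omega\Big)d-d^2\Big].
\]
By \eqref{eq_vplus}, $p_i^+=t_i+E_i$ for $i\in\cH$, and $p_i^+=\nu+\tau E_i$ for
$i\in\cF$. After Step 2, therefore, $p^+-t^+=\tau E$. From \eqref{eq_inv} we have
$|t_i/(w_i\omega_i)-\omega_i|\le0.029$, so
\[
\|E/\sqrt w\|\le(0.029+\lambda)\lambda\sqrt\mu\le\beta\sqrt\mu .
\]
Since $w^+\ge\tau w$, this gives \eqref{eq_inv_a} when $\nu>0$. When $\nu=0$, we
have $p^+=t^+$.

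The vector $t-w$ changes by $(1-\tau)E_i$ on $\cH$ and stays zero on $\cF$.
Divided by $\sqrt w$, its change has norm at most
\begin{equation}\label{eq_drift}
(1-\tau)\beta\sqrt\mu\le2\beta(\sqrt\mu-\sqrt\nu).
\end{equation}
A constraint enters $\cH$ with $t_i=w_i=\mu$, and $w_i$ is constant afterwards.
Summing \eqref{eq_drift} from that moment gives \eqref{eq_inv_c}, and
\eqref{eq_pw} follows. Steps 2 and 5 enforce \eqref{eq_inv_b} and
\eqref{eq_inv_d}.

Weights never increase. Hence, by \eqref{eq_inv_a} and \eqref{eq_drift}, the left
side of \eqref{eq_two} is at most
$\beta\sqrt{\mu^a}+\beta\sqrt{\mu^b}+2\beta(\sqrt{\mu^a}-\sqrt{\mu^b})$. Finally,
$w/\mu$ never decreases, and each step has $\|\sqrt{w/\mu}\,\log(e+q)\|\le1$ by
\eqref{eq_lambda}. Summing over the steps gives \eqref{eq_logr}.
\end{proof}

A held slack continues to move, but only by a bounded factor.

\begin{lemma}\label{lem_held}
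Once constraint $i$ is held, $\rho/(10n)\le s_i\le\delta$ at all later iterates.
\end{lemma}
\begin{proof}
Let $i$ enter $\cH$ at iterate $a$. Then $w_i=\mu^a$, and
$\rho/2\le s_i^a\le\rho$ because $\|q\|\le0.045$. For $b\ge a$, inequality
\eqref{eq_mono} reads
\[
\sum_j\big(p_j^a+p_j^b-p_j^ar_j-p_j^b/r_j\big)\ge0 .
\]
For $j\in\cH^a\setminus\{i\}$, the $j$th term is at most
$(\sqrt{p_j^a}-\sqrt{p_j^b})^2\le(p_j^a-p_j^b)^2/w_j$. By \eqref{eq_two}, these
terms add up to at most $9\beta^2\mu^a$. For the other indices, including $i$,
\eqref{eq_pw} gives $p_j^a+p_j^b\le2(1+3\beta)\mu^a$. Hence
\[
(1-3\beta)(r_i+1/r_i)\le4n(1+3\beta)+9\beta^2 ,
\]
and so $r_i+1/r_i\le5n$.
\end{proof}

Progress is measured by the barrier value, whose range does not depend on the
data. Let $\bar s_i=s_i$ while $i\in\cF$, and let $\bar s_i$ keep the value that
$s_i$ has when $i$ leaves $\cF$. Define $\Phi=-\sum_i\log\bar s_i$. Then
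$\Phi^0=0$, and $\Phi\le2nL$ because $\bar s_i\ge\rho/2$. Since
$\chi(1+x)\ge x^2/(2+2|x|)$, every step satisfies
\begin{equation}\label{eq_chi}
\chi(1+q_i)\ge0.46\,d_i^2 .
\end{equation}

\begin{lemma}\label{lem_progress}
Every iteration with $\nu>0$ increases $\Phi$ by at least $5\times10^{-5}$.
\end{lemma}
\begin{proof}
The right side of \eqref{eq_key} is positive and $0<1-\tau\le1$, so
\eqref{eq_key} also holds without the factor $1-\tau$. By \eqref{eq_chi}, the
increase of $\Phi$ is
\begin{align*}
\sum_{i\in\cF}\big(\chi(1+q_i)-q_i\big)
&\ge\lambda^2-0.0041\lambda-0.54\sum_{i\in\cF}d_i^2\\
&\ge0.46\lambda^2-0.0041\lambda .
\end{align*}
This is at least $5\times10^{-5}$ for $\lambda\ge0.0159$.
\end{proof}

\begin{theorem}\label{thm_hold}
For all $H$ and $h$, Algorithm~\ref{alg_hold} returns a $\delta$-exact point
after at most
\[
\mathcal N=\big\lceil7\times10^4\,n\log(10n/\delta)\big\rceil
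\]
iterations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_progress}, at most $4\times10^4nL$ iterations have $\nu>0$. At
the last iterate, \eqref{eq_pw} gives $v_i=0$ on $\cF$ and $v_i>0$ on $\cH$.
Tighten the limit of each $i\in\cH$ by $s_i$, which is at most $\delta$ by
Lemma~\ref{lem_held}. Then $(z,v)$ satisfies the KKT conditions for the new box.
\end{proof}

\subsection{Separated problems are solved without a shift}
Even for a separated problem, a small shift of the active limits can move the
optimizer a long way. The second algorithm therefore holds no constraint. It
\emph{pins} a constraint whose slack falls to $\rho$, and moves the variable to
its limit.

To pin $i$, remove $i$ and the opposite constraint $i'$ of the same variable from
$\cF$, and add $i$ to a set $\cP$. Replace $(v_i,v_{i'})$ by $(v_i-v_{i'},0)$,
which preserves \eqref{eq_lin}. From then on $v_{i'}=0$, while $v_i$ may have
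either sign and is defined by its row of \eqref{eq_lin}. Conditions
\eqref{eq_inv}, formula \eqref{eq_vplus} and the vectors $d,q$ now refer to $\cF$
only. The norm $\|\cdot\|_*$ is unchanged. There are two kinds of step.

A \emph{barrier step} is taken when $s_\cP=0$. It consists of Steps 1 and 2 of
Algorithm~\ref{alg_hold}, applied to the Box-QP in the unpinned variables.

A \emph{closing step} is taken when $s_\cP\ne0$. It keeps $\nu=\mu$ and sets
$s_\cP^+=\alpha s_\cP$, which fixes the pinned components of $\Delta z$. The
others are determined by \eqref{eq_vplus} and the unpinned rows of
\eqref{eq_lin}. Thus $\Delta z=x_0+(1-\alpha)x_1$, where $x_1\ne0$, and
$\|x_0\|_*\le0.0041$ by Lemma~\ref{lem_length}. We choose
\[
\alpha=\max\{0,\,1-c/\|x_1\|_*\}.
\]
Then $\lambda\le0.0441$, and $\lambda\ge0.0159$ if $\alpha>0$.

\begin{algorithm}
\caption{Exact solution for the given limits}\label{alg_pin}
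Initialize by Remark~\ref{rem_init}, with $\cP=\emptyset$. \textbf{Repeat:}
\begin{enumerate}
\item take a barrier step if $s_\cP=0$, and a closing step otherwise;
\item \textbf{if} $\mu=0$, \textbf{return} $z$ if $v\ge0$, and report failure
otherwise;
\item pin every $i\in\cF$ with $s_i\le\rho$;
\item refresh $\tilde s_i$ for $i\in\cF$ as in Algorithm~\ref{alg_hold}.
\end{enumerate}
\end{algorithm}

For free constraints, the proof of Lemma~\ref{lem_inv} uses only
\eqref{eq_vplus} and $\lambda\le0.0441$. So both steps preserve \eqref{eq_inv},
and \eqref{eq_logr} holds on $\cF^b$. All iterates lie in the box, and any
returned point satisfies the KKT conditions. Define
\[
G=\frac1\mu\sum_{i\in\cP}v_is_i,\qquad
\Psi=\frac{f(z)-f^*}{\mu}+\Phi-G_++2|\cP| .
\]

\begin{lemma}\label{lem_psi}
While $\mu>0$, Algorithm~\ref{alg_pin} keeps $G\le2|\cP|$. For iterates $a<b$
with $\mu^b>0$,
\begin{equation}\label{eq_psi}
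\begin{aligned}
\Psi^b-\Psi^a\ge{}&\sum_{i\in\cF^a}\frac{p_i^a}{\mu^a}(r_i-1)+\Phi^b-\Phi^a\\
&+\frac{\|z^b-z^a\|_H^2}{2\mu^a}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
For a closing step, \eqref{eq_mono}, \eqref{eq_vplus} and \eqref{eq_err} give
\[
(1-\alpha)\sum_{i\in\cP}(v_i^+-v_i)s_i\le-\mu(\lambda^2-0.0041\lambda).
\]
If $\alpha>0$, the right side is negative, so the new value of $G$ is at most
$\alpha G$. If $\alpha=0$, the new value is zero. A barrier step has $G=0$ before
and after, and we assign it $\alpha=1$. Pinning one constraint adds at most
$1+\beta$ to $G$. This proves $G\le2|\cP|$. It also shows that
\[
G^b_+\le\bar\alpha\,G^a_++2(|\cP^b|-|\cP^a|),
\]
where $\bar\alpha$ is the product of the factors $\alpha$ between $a$ and $b$.
Hence $2|\cP|-G_+$ increases by at least $(1-\bar\alpha)G_+^a$.

Since $f(z^b)\ge f^*$ and $\mu^b\le\mu^a$, the first term of $\Psi$ increases by
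at least $(f(z^b)-f(z^a))/\mu^a$. Expand this by \eqref{eq_taylor}. The
constraints in $\cP^a$ contribute $-(1-\bar\alpha)G^a$, which is offset by the
increase just found. The remaining terms give \eqref{eq_psi}.
\end{proof}

\begin{theorem}\label{thm_pin}
If \eqref{eq_qp} is $\delta$-separated, Algorithm~\ref{alg_pin} returns $z^*$
after at most $\mathcal N$ iterations. Moreover, $\Psi\le3.4nL$ while $\mu>0$.
\end{theorem}
\begin{proof}
Let $s^*$ be the slacks of $z^*$. We show by induction that $s^*_\cP=0$. Suppose
that this holds when Step 3 is reached. Then \eqref{eq_taylor} with $z'=z^*$ gives
\[
\frac{f(z)-f^*}{\mu}+(1-\beta)\sum_{i\in\cF}\frac{s_i^*}{s_i}
\le(1+\beta)|\cF|+G\le2.01n,
\]
where we used $|\cF|=2n-2|\cP|$. So $s_i\le\rho$ implies $s_i^*<\delta$, and
separation forces $s_i^*=0$. The same inequality gives
$\Psi\le2nL+4.01n\le3.4nL$, because $L\ge\log20$. Also $\Psi^0\ge0$.

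For $b=a+1$, inequalities \eqref{eq_psi}, \eqref{eq_err} and \eqref{eq_chi} give
\begin{align*}
\Psi^b-\Psi^a&\ge\sum_{i\in\cF^a}\chi(1+q_i)
+\frac{\|\Delta z\|_H^2}{2\mu^a}-0.0041\lambda\\
&\ge0.46\lambda^2-0.0041\lambda .
\end{align*}
This is at least $5\times10^{-5}$, except for closing steps with $\alpha=0$,
where it is at least $-10^{-5}$. There are at most $n$ such steps, since each
needs a newly pinned constraint. The run therefore ends within
$6.8\times10^4nL+1.2n+1\le\mathcal N$ iterations.

At the end $v_\cF=0$ and $s_\cP=0$. So $z$ is feasible and minimizes $f$ on the
affine space $\{s_\cP=0\}$, which contains $z^*$. Hence $z=z^*$. The multipliers
of $z^*$ are unique, so $v\ge0$.
\end{proof}

Separation fails for few choices of the limits. The argument is the usual
isolation argument of smoothed analysis \cite{spielman2003}.

\begin{corollary}\label{cor_random}
Fix any $f$ and $\zeta\in(0,\frac12]$. Draw all $u_j$ and $-l_j$ independently
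and uniformly from $[1-\zeta,1]$. After rescaling to the form \eqref{eq_qp},
Algorithm~\ref{alg_pin} returns the exact minimizer of $f$ over $[l,u]$ within
$\mathcal N$ iterations, with probability at least $1-2n\delta/\zeta$.
\end{corollary}
\begin{proof}
Fix all limits except $u_j$, and let $y^\circ$ be the minimizer with that limit
removed. If the limit is inactive at the minimizer, then the minimizer is
$y^\circ$. Rescaling does not decrease slacks, so a rescaled slack in
$(0,\delta)$ requires $0<u_j-y_j^\circ<\delta$. This has probability at most
$\delta/\zeta$. Sum over the $2n$ limits.
\end{proof}

\subsection{Execution-time certificate}
Three things remain: to bound the changes of $A$ and $D$, to find $\nu$ in a
number of flops independent of the data, and to avoid a new factorization for
each $\nu$. We begin with the refreshes. The usual bound, based on the step
lengths alone, is $O(\sqrt n\,\mathcal N)$. Comparing distant iterates gives a
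nearly linear bound.

\begin{lemma}\label{lem_refresh}
Algorithm~\ref{alg_hold} refreshes $O(nL\log^3(nL))$ slacks in total. So does
Algorithm~\ref{alg_pin} on a $\delta$-separated problem.
\end{lemma}
\begin{proof}
Consider only iterates with $\mu>0$. We find numbers $\Gamma^k\le O(nL)$, with
$\Gamma^0\ge0$, such that
\begin{equation}\label{eq_clock}
\sum_i\chi(r_i)\le2(\Gamma^b-\Gamma^a)\qquad\text{for all }a<b.
\end{equation}
The sum is over all $i$ for Algorithm~\ref{alg_hold}, and over $\cF^b$ for
Algorithm~\ref{alg_pin}.

For Algorithm~\ref{alg_hold}, \eqref{eq_mono} and $1-1/r_i\le\log r_i$ give
\[
\sum_ip_i^a\chi(r_i)\le\sum_i(p_i^b-p_i^a)\log r_i .
\]
By \eqref{eq_two} and \eqref{eq_logr}, replacing $p^b-p^a$ by $w^b-w^a$ changes
the right side by at most $\mu^a(b-a)$. After this replacement, the constraints
in $\cH^a$ contribute nothing. Each constraint in $\cH^b\setminus\cH^a$
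contributes at most $2L\mu^a$, because all slacks lie in $[\rho/(10n),2]$. These
constraints have $\bar s_i^b\le\rho<s_i^a$, so the constraints in $\cF^b$
contribute at most $(\mu^a-\mu^b)(\Phi^b-\Phi^a)$. Since $\Phi^b\ge\Phi^a$ and
$p_i^a\ge\mu^a/2$, we obtain \eqref{eq_clock} with $\Gamma^k=\Phi^k+2L|\cH^k|+k$.

For Algorithm~\ref{alg_pin}, split the first line of the right side of
\eqref{eq_psi} by constraints. Each $i\in\cF^a\setminus\cF^b$ contributes at
least $-2-L$. Each $i\in\cF^b$ contributes
\[
(p_i^a/\mu^a)\chi(r_i)+(p_i^a/\mu^a-1)\log r_i .
\]
The second summands add up to at least $-(b-a)$ by \eqref{eq_logr}. So
\eqref{eq_clock} holds with $\Gamma^k=\Psi^k+2(L+2)|\cP^k|+k$.

Let $J=\lceil\log_2\mathcal N\rceil+1$. Consider a refresh of $i$ at iterate $b$,
and let $a$ be the previous one, or $a=0$ if there is none. Then
$|\log r_i|>1/101$. Split $[a,b]$ into at most $2J$ dyadic intervals. Over one of
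them $|\log r_i|\ge1/(202J)$, and hence $\chi(r_i)\ge\frac13(202J)^{-2}$. Charge
the refresh to this interval and to $i$. No such pair is charged twice. By
\eqref{eq_clock}, the dyadic intervals of one length receive $O(nLJ^2)$ charges
together, and there are at most $J$ lengths.
\end{proof}

Plain bisection for $\nu$ would take a data-dependent number of steps. The
coefficients of $\det(A+\nu D)$ show where to look.

\begin{lemma}\label{lem_search}
Given the coefficients of $\det(A+\nu D)=\sum_j\pi_j\nu^j$, up to a common
positive factor, a value $\nu$ satisfying \eqref{eq_rule} can be found with
$O(\log2n)$ evaluations of $M$ and $O(n\log2n)$ other flops.
\end{lemma}
\begin{proof}
Assume $M(0)>2c$. Let $\theta_1\ge\dots\ge\theta_n\ge0$ be the eigenvalues of
$A^{-1}D$, and let $\kappa_j=1+\mu\theta_j$. By \eqref{eq_newton},
\[
\Delta z(\nu)-\Delta z(\mu)=(\mu-\nu)(A+\nu D)^{-1}g
\]
for a fixed vector $g$. Substitute $\nu=\mu\xi/(1+\xi)$, write $m(\xi)=M(\nu)$,
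and diagonalize $A$ and $D$ simultaneously. This gives
\[
m(\xi)^2=\sum_j\frac{\gamma_j}{(1+\xi\kappa_j)^2},\qquad\gamma_j\ge0 .
\]
So $m(\xi)$ decreases and $\xi m(\xi)$ increases.

The $\pi_j$ are proportional to the elementary symmetric functions of $\theta$.
Every set of $j$ indices contains one that is at least $j$, and every set of
$j-1$ indices misses one that is at most $j$. Hence
\[
\theta_j\pi_{j-1}/j\le\pi_j\le n\theta_j\pi_{j-1}.
\]
Put $\hat\kappa_j=1+\mu\pi_j/\pi_{j-1}$ if $\pi_j>0$, and $\hat\kappa_j=1$
otherwise. The interval $I_j=[1/(4n\hat\kappa_j),\,4n/\hat\kappa_j]$ then
contains $[1/(4\kappa_j),\,4/\kappa_j]$.

Sort the endpoints of the $I_j$. At the smallest one, $m\ge\frac45m(0)>c$. By
binary search, find the largest endpoint $\xi_0$ with $m(\xi_0)\ge c$. Let
$\xi_1$ be the next larger endpoint, or $\infty$ if there is none. Starting from
$\xi=\xi_0$, repeat $\xi\leftarrow\xi m(\xi)/c$ while $m(\xi)>2c$. Each update at
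least doubles $\xi$. It also keeps $m(\xi)\ge c$, and hence $\xi<\xi_1$.

If $(\xi_0,\xi_1)$ lies in some $I_j$, there are at most $\log_2(16n^2)$ updates.
Otherwise it meets no $I_j$, so every $j$ has $\xi_0\kappa_j\ge4$ or
$\xi_1\kappa_j\le\frac14$. After one update, the terms of the first kind
contribute at most $(\frac54m(\xi_0)\xi_0/\xi)^2=(\frac54c)^2$ to $m(\xi)^2$.
Those of the second kind contribute at most $(\frac54m(\xi_1))^2\le(\frac54c)^2$.
So $m(\xi)<2c$, and the loop stops.
\end{proof}

The last ingredient is a factorization that serves all $\nu$ at once. We use one
classical fact \cite{schwarz1968}: a symmetric $n\times n$ matrix of
half-bandwidth $K$ can be reduced to tridiagonal form by $O(n^2)$ plane
rotations, in $O(n^2K)$ flops if the rotations are stored and not multiplied
together.

\begin{lemma}\label{lem_pencil}
Let symmetric matrices $A$ and $D$ undergo symmetric rank-one updates, with $A$
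positive definite throughout. One can maintain a tridiagonal $\Theta$ and an
implicitly stored $W$ such that
\[
W^\top AW=I,\qquad W^\top DW=\Theta .
\]
A sequence of $U$ updates costs $O(n^3+Un^2\log2n)$ flops. Applying $W$ or
$W^\top$ to a vector costs $O(n^2\log2n)$ flops.
\end{lemma}
\begin{proof}
We first absorb $K\le n$ updates at once. Let the columns of
$X\in\mathbb{R}^{n\times K}$ be the update vectors, multiplied by $W^\top$. The
pair to be reduced is $(I+X\Lambda_1X^\top,\ \Theta+X\Lambda_2X^\top)$, with
diagonal $\Lambda_1,\Lambda_2$. Divide the indices into $B=\lceil n/K\rceil$
consecutive blocks of size $K$, the last possibly smaller. A \emph{block
rotation} is an orthogonal matrix acting on two adjacent blocks. By QR
factorization, it can annihilate the lower of two stacked blocks.

For $i=B,\dots,2$, annihilate block $i$ of $X$ by a rotation of blocks $(i-1,i)$,
and apply it to both sides of $\Theta$. Suppose that beforehand $\Theta$ has block
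half-bandwidth two, and that its block columns $1,\dots,i-2$ vanish below the
first block subdiagonal. This holds for $i=B$. The rotation fills block
$(i,i-2)$, which is inside the band. The only block that it creates below the
band is $(i+2,i-1)$. A rotation of blocks $(i+1,i+2)$ removes this one and creates
$(i+4,i+1)$, and so on until the extra block leaves the matrix. These further
rotations change neither $X$ nor block columns $1,\dots,i-2$. So the hypothesis
holds for $i-1$.

In the end only the first block of $X$ is nonzero. The first matrix of the pair is
then $\diag(R^\top R,I)$, with a $K\times K$ Cholesky factor $R$. Congruence by
$\diag(R^{-1},I)$ makes it the identity, and leaves the second matrix with
half-bandwidth less than $3K$. Reduce that matrix by \cite{schwarz1968}. There
were $O(B^2)$ block rotations. So the whole transformation is computed in
$O(n^2K)$ flops, and it is applied to a vector in $O(n^2)$ flops.

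Now compute $(W_0,\Theta_0)$ from scratch at the start and after every $n$
updates, by Cholesky factorization and Householder reduction. Number the updates
from the latest restart. At update $k$, let $K$ be the largest power of two
dividing $k$. Obtain $(W_k,\Theta_k)$ from $(W_{k-K},\Theta_{k-K})$ by absorbing
the last $K$ updates, and store the transformation as one further factor. Each
$W_k$ has $O(\log2n)$ factors. When the vector $x_j$ of update $j$ arrives,
compute $W_{j-1}^\top x_j$ and keep the intermediate results. For $k-K<j\le k$,
these include $W_{k-K}^\top x_j$, because the factors of $W_{k-K}$ are the leading
factors of $W_{j-1}$. So $X$ is always available. The values of $K$ over the first
$k\le n$ updates sum to $O(k\log2n)$, which gives the stated cost.
\end{proof}

\begin{theorem}\label{thm_main}
There is a deterministic algorithm that, for every positive definite $H$, every
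$h$ and every $\delta\in(0,\frac12]$, returns a $\delta$-exact point of
\eqref{eq_qp} in
\begin{equation}\label{eq_total}
O\big(n^3L\log^4(nL)\big),\qquad L=\log(10n/\delta),
\end{equation}
flops, with an absolute implied constant. If the problem is $\delta$-separated,
the returned point is $z^*$.
\end{theorem}
\begin{proof}
In Algorithm~\ref{alg_hold}, a refresh changes one diagonal entry of $A$ or $D$,
and holding a constraint changes one of each. In Algorithm~\ref{alg_pin}, we keep
the dimension $n$ by decoupling each pinned variable $j$. That is, we set $D_{jj}$
and the off-diagonal entries in row and column $j$ of $A$ to zero. The change of
$A$ is a positive rank-one update followed by a negative one, so $A$ stays
positive definite. By Lemmas~\ref{lem_refresh} and~\ref{lem_pencil}, all updates
cost \eqref{eq_total}. For Algorithm~\ref{alg_pin} this assumes separation.

We have $(A+\nu D)^{-1}=W(I+\nu\Theta)^{-1}W^\top$, so one Newton system costs
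$O(n^2\log2n)$ flops. The coefficients of $\det(I+\nu\Theta)$ follow from the
three-term recurrence in $O(n^2)$ flops. By Lemma~\ref{lem_search}, an iteration
costs $O(n^2\log^22n)$ flops apart from the updates. So $\mathcal N$ iterations
stay within \eqref{eq_total}.

Run Algorithm~\ref{alg_pin} with this flop budget. If it returns a point, that
point is $z^*$, which is $\delta$-exact. By Theorem~\ref{thm_pin}, it does so on
every separated problem. If it fails or exhausts the budget, run
Algorithm~\ref{alg_hold} and apply Theorem~\ref{thm_hold}.
\end{proof}

\begin{remark}
If $\|H^{-1}h\|_\infty\le1-\delta$, the only $\delta$-exact point is $-H^{-1}h$.
So the task of Theorem~\ref{thm_main} contains that of solving a positive definite
linear system.
\end{remark}

The stage structure of MPC removes one power of the horizon.

\begin{theorem}\label{thm_riccati}
Let \eqref{eq_qp} arise from an affine time-varying plant with horizon $T\ge2$,
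positive semidefinite state weights and positive definite input weights. For fixed
numbers of states and inputs, the conclusions of Theorem~\ref{thm_main} hold with
$O(T^2\log^3T\,\log(T/\delta))$ flops. The implied constant depends only on these
two numbers.
\end{theorem}
\begin{proof}
Each Newton matrix is $H$ plus a nonnegative diagonal, with any pinned inputs
removed. So a product with $H$ costs $O(T)$ flops, and so does a Newton system, by
the Riccati recursion.

Consider the KKT matrix of that system with the states retained. The state block
of the dynamics is unit triangular, so the determinant of this matrix is
$\pm\det(A+\nu D)$. Ordered by stages, the matrix has order $O(T)$ and a fixed
half-bandwidth $K$. Expand the determinant row by row. After any number of rows,
the set of columns used so far is determined within a window of $2K$ columns, and
it determines the sign of the next choice. The determinant is therefore an entry
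of a product of $O(T)$ matrices of order at most $4^K$, with entries of degree at
most one in $\nu$. Multiply them in a balanced tree. Polynomials of degree $k$ can
be multiplied in $O(k\log k\log\log k)$ flops \cite{cantor1991}, so this takes
$O(T\log^3T)$ flops. By Lemma~\ref{lem_search}, the same bound holds for one
iteration. Run Algorithm~\ref{alg_pin} for at most $\mathcal N$ iterations, and
then Algorithm~\ref{alg_hold} if necessary.
\end{proof}

\section{Analytical examples}\label{sec_examples}
Two examples show how the new certificate differs from a duality-gap certificate.
No numerical experiments are reported.

First take $H=\diag(1,\sigma)$ and $h=-\frac12(1,\sigma)^\top$, with
$0<\sigma<1$. Then $z^*=(\frac12,\frac12)^\top$, and the problem is
$\frac12$-separated. Fix any tolerance $\epsilon$ in the method of
\cite{wu2025direct}. Its iteration count is then fixed, and its iterates depend
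continuously on $\sigma\ge0$. At $\sigma=0$ the second component stays zero by
symmetry. So the error of this input tends to $\frac12$ as $\sigma\to0$.
Algorithm~\ref{alg_pin} returns $z^*$ for every $\sigma>0$.

Next take the unstable plant $x_{k+1}=2x_k+u_k$, with $x_0=0.7$, $|u_k|\le1$,
$T\ge2$ and cost $\frac12\sum_{k=0}^{T-1}(x_{k+1}^2+u_k^2)$. The Riccati recursion
$P\mapsto1+4P/(1+P)$, started at $P=1$, gives feedback gains $2P/(1+P)$ in
$[1,1.62)$. The gain at the first stage is at least $1.5$. Hence $u_0^*=-1$,
$x_1=0.4$, and all later inputs have $|u_k^*|<0.65$. The problem is
$\frac13$-separated, so Theorems~\ref{thm_main} and~\ref{thm_riccati} certify the
exact solution for every $T$ with $\delta=\frac13$. The inputs $(-1,-0.8,0,\dots)$
show that the optimal cost is at most $0.9$, whereas
$\|h\|_\infty\ge0.35\cdot4^T$. For $T=20$ and $\epsilon=10^{-6}$, the error bound
$\frac12\epsilon\sqrt{n+1}\,\|h\|_\infty$ exceeds $8\times10^5$.

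\section{Conclusion}
Input-constrained MPC admits a direct method whose operation count and accuracy
are both independent of the data, and whose cost is that of a Cholesky
factorization up to logarithmic factors. Its only tolerance is a relative shift
$\delta$ of the input limits, and no shift occurs when the unsaturated inputs keep
a distance $\delta$ from their limits.

Three questions remain open. The constants must be reduced before the method can
compete on small embedded problems. Its behavior under rounding errors has not
been analyzed. Finally, we do not know whether the count of
Theorem~\ref{thm_riccati} can be made nearly linear in the horizon.

\begin{thebibliography}{99}
\bibitem{wu2025direct} L.~Wu and R.~D. Braatz, ``A direct optimization algorithm
for input-constrained MPC,'' \emph{IEEE Trans. Autom. Control}, vol.~70, no.~2,
pp.~1366--1373, 2025; arXiv:2306.15079.
\bibitem{richter2012} S.~Richter, C.~N. Jones, and M.~Morari, ``Computational
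complexity certification for real-time MPC with input constraints based on the
fast gradient method,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{patrinos2014} P.~Patrinos and A.~Bemporad, ``An accelerated dual
gradient-projection algorithm for embedded linear model predictive control,''
\emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{cimini2017} G.~Cimini and A.~Bemporad, ``Exact complexity certification
of active-set methods for quadratic programming,'' \emph{IEEE Trans. Autom.
Control}, vol.~62, 2017.
\bibitem{arnstrom2022} D.~Arnstr\"om and D.~Axehill, ``A unifying complexity
certification framework for active-set methods for convex quadratic
programming,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{wu2025pc} L.~Wu, Y.~Che, R.~D. Braatz, and J.~Drgo\v{n}a, ``A
time-certified predictor-corrector IPM algorithm for Box-QP,'' arXiv:2510.04467,
2025.
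\bibitem{wu2025cubic} L.~Wu and R.~D. Braatz, ``A quadratic programming algorithm
with $O(n^3)$ time complexity,'' arXiv:2507.04515, 2025.
\bibitem{monteiro1989} R.~D.~C. Monteiro and I.~Adler, ``Interior path following
primal-dual algorithms. Part II: Convex quadratic programming,'' \emph{Math.
Program.}, vol.~44, 1989.
\bibitem{ye1992} Y.~Ye, ``On the finite convergence of interior-point algorithms
for linear programming,'' \emph{Math. Program.}, vol.~57, 1992.
\bibitem{tardos1986} \'E.~Tardos, ``A strongly polynomial algorithm to solve
combinatorial linear programs,'' \emph{Oper. Res.}, vol.~34, 1986.
\bibitem{vavasis1996} S.~A. Vavasis and Y.~Ye, ``A primal-dual interior point
method whose running time depends only on the constraint matrix,'' \emph{Math.
Program.}, vol.~74, 1996.
\bibitem{granot1990} F.~Granot and J.~Skorin-Kapov, ``Towards a strongly
polynomial algorithm for strictly convex quadratic programs: An extension of
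Tardos' algorithm,'' \emph{Math. Program.}, vol.~46, 1990.
\bibitem{cui2026} B.~Cui, H.~Li, and X.~Miao, ``Extending Tardos's theorem to
separable convex quadratic programming,'' arXiv:2610.07465, 2026.
\bibitem{ye2005} Y.~Ye, ``A new complexity result on solving the Markov decision
problem,'' \emph{Math. Oper. Res.}, vol.~30, 2005.
\bibitem{chubanov2015} S.~Chubanov, ``A polynomial algorithm for linear
optimization which is strongly polynomial under certain conditions on optimal
solutions,'' \emph{Optimization Online}, 2015.
\bibitem{lp2026} ``Strongly polynomial linear programming in $O(nm^2+m^{50})$
operations,'' arXiv:2612.15390, 2026.
\bibitem{jansen1996} B.~Jansen, C.~Roos, T.~Terlaky, and J.-Ph. Vial,
``Primal-dual target-following algorithms for linear programming,'' \emph{Ann.
Oper. Res.}, vol.~62, 1996.
\bibitem{gill1989} P.~E. Gill, W.~Murray, M.~A. Saunders, and M.~H. Wright, ``A
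practical anti-cycling procedure for linearly constrained optimization,''
\emph{Math. Program.}, vol.~45, 1989.
\bibitem{nesterov2008} Yu.~Nesterov and A.~Nemirovski, ``Primal central paths and
Riemannian distances for convex sets,'' \emph{Found. Comput. Math.}, vol.~8, 2008.
\bibitem{lan2009} G.~Lan, R.~D.~C. Monteiro, and T.~Tsuchiya, ``A polynomial
predictor-corrector trust-region algorithm for linear programming,'' \emph{SIAM J.
Optim.}, vol.~19, 2009.
\bibitem{dadush2026} D.~Dadush, Z.~K. Koh, B.~Natura, N.~Olver, and L.~A. V\'egh,
``Solving classes of linear programs with strongly polynomial straight line
complexity in strongly polynomial time,'' arXiv:2610.26073, 2026.
\bibitem{karmarkar1984} N.~Karmarkar, ``A new polynomial-time algorithm for linear
programming,'' \emph{Combinatorica}, vol.~4, 1984.
\bibitem{lee2021} Y.~T. Lee and S.~S. Vempala, ``Tutorial on the robust interior
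point method,'' arXiv:2108.04734, 2021.
\bibitem{schwarz1968} H.~R. Schwarz, ``Tridiagonalization of a symmetric band
matrix,'' \emph{Numer. Math.}, vol.~12, 1968.
\bibitem{gragg1984} W.~B. Gragg and W.~J. Harrod, ``The numerically stable
reconstruction of Jacobi matrices from spectral data,'' \emph{Numer. Math.},
vol.~44, 1984.
\bibitem{bentley1980} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching
problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, 1980.
\bibitem{frandsen2011} G.~S. Frandsen and P.~Sankowski, ``Dynamic normal forms and
dynamic characteristic polynomial,'' \emph{Theoret. Comput. Sci.}, vol.~412, 2011.
\bibitem{spielman2003} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of
termination of linear programming algorithms,'' \emph{Math. Program.}, vol.~97,
2003.
\bibitem{cantor1991} D.~G. Cantor and E.~Kaltofen, ``On fast multiplication of
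polynomials over arbitrary algebras,'' \emph{Acta Inform.}, vol.~28, 1991.
\end{thebibliography}
\end{document}
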